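# Ex Post Assignment with Interdependent Valuations: Mutual versus One-Way Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of $n$ objects to $n$ buyers whose valuations and pairwise externality costs are privately known functions of an unobserved state, about which they hold private signals. We ask how much surplus is consistent with exact ex post incentive compatibility. Two matches *conflict* if each may impose a private cost on the other. If no signal is ever redundant, then at interior payoff profiles an individually rational ex post mechanism that pays no subsidies never makes two conflicting matches. With finitely many states and finite, conditionally i.i.d. signals, this is asymptotically the only constraint. One randomized mechanism attains, at every payoff profile, the expected surplus of the best conflict-free assignment, up to a fraction $O(\log n/n)$ and a vanishing additive term. If externalities follow a network of buyers or of objects, the optimal worst-case share of first-best surplus is, up to the same errors, the reciprocal of the fractional chromatic number of the graph of mutual links. Subsidies do not raise this share. For the same signals and no externalities, we find the exact exponential rate of the least worst-case loss.

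## 1 Introduction

Suppose that a regulator must assign radio bands to operators. Each operator knows how its profit from a band, and the interference it would suffer from other licensees, depend on an uncertain state of the industry. Each also has a little information about that state. Daddario, McLean and Postlewaite (2023), henceforth DMP, propose to buy this information with scoring rules, publish the posterior, and then run a VCG mechanism. In a large market no single signal matters much, and the total cost of the scoring rules is negligible.

A scoring rule works only if the regulator knows what each operator believes about the signals of the others. The usual way to dispense with such knowledge is to require ex post incentive compatibility: honesty must be optimal whatever the other buyers' true information is (Bergemann and Morris, 2005). Informationally small buyers have almost private values, so one might expect this requirement to cost almost nothing.

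In this paper we determine what it costs, in the model of DMP with seller costs set to zero. The answer depends on the direction of the externalities. Call two matches a *conflict* if each of the two buyers has a privately known cost of coexisting with the other match. We prove four results.

1. Suppose that every buyer's signal can always move the posterior. At interior payoff profiles, the probability that a conflict is formed cannot depend on the reports of the two buyers involved. Individual rationality without subsidies then forces this probability to be zero (Theorem 1). If every pair of buyers may interfere, as in DMP, at most one of the $n$ objects is assigned, however small the externality costs are.

2. Under the same condition on signals, suppose that externalities follow a network of buyers or of objects. Let $\chi$ be the fractional chromatic number of the graph of mutual links. Conflict-free assignments always yield at least $1/\chi$ of the first-best surplus. No ex post mechanism guarantees a larger share, whatever its transfers (Theorem 2).

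3. With finitely many states and conditionally i.i.d. signals, conflicts are asymptotically the only obstacle. An exactly ex post incentive compatible, individually rational, subsidy-free mechanism attains the expected conflict-free optimum, up to a fraction $O(\log n/n)$ and a vanishing additive term (Theorem 3). One-way externalities are thus asymptotically harmless, even if there is one between every two buyers.

4. For the same signals and no externalities, the least worst-case expected loss is $e^{-n\mathcal E+o(n)}$. Here $\mathcal E$ is an explicit asymmetric variant of Chernoff information (Theorem 4).

The mechanisms use lotteries, and buyers evaluate incentives and participation in expectation over the lottery and the state.

## 2 Related Work

Informational size was introduced by McLean and Postlewaite (2002). McLean and Postlewaite (2015) show that a generalized VCG mechanism is ex post incentive compatible when each signal is redundant, and approximately so when agents are informationally small. McLean and Postlewaite (2017) and DMP use two-stage mechanisms with rewards for reported signals. Bergemann et al. (2024) also study agents with private preferences and signals about a common state. They give an instance in which exact efficiency is not ex post implementable, and they restore it using data observed after the allocation. We keep incentives exact, use only reports, and identify the second best.

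Following the impossibility theorem of Jehiel and Moldovanu (2001), Jehiel et al. (2006) show that, for generic valuations of multidimensional signals, only constant deterministic rules are ex post implementable. Bikhchandani (2006) observes that private goods escape this result. Theorem 1 is in the same spirit. It allows lotteries and binary signals, needs no genericity of payoffs, and locates the obstruction in particular pairs of matches.

Hashimoto (2018), Kojima and Yamashita (2017) and Andreyanov and Sadzik (2021) construct asymptotically efficient ex post mechanisms for large markets without allocative externalities. In our model every object is unique and payoff profiles are arbitrary, so there is no law of large numbers for demand.

Our constructions borrow three devices. Eden et al. (2019) use the signals of a random set of excluded bidders. Eden, Goldner and Zheng (2021) and Eden et al. (2024) treat private valuation functions by evaluating a bidder's rivals without his signal. The first of these two papers also shows that a bidder's allocation can essentially depend on his report only through his value. It uses graph coloring as well, for a different graph describing dependence on signals. The third device is the exponential mechanism of McSherry and Talwar (2007), with the payments of Huang and Kannan (2012).

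Finally, Cohen et al. (2022) and Aggarwal and Rubinstein (2026) study welfare with both interdependence and allocative externalities. They assume that valuation functions are public.

## 3 Preliminaries

### 3.1 States, Signals and Payoffs

There are $n\ge2$ buyers and $n$ objects, both indexed by $N=\{1,\dots,n\}$. Objects are supplied at no cost. A *match* is a buyer-object pair $(i,j)$. An *assignment* is a set of matches in which no buyer or object appears twice, and $Z$ is the set of assignments. We write $\|\cdot\|$ for the 1-norm.

A publicly known *pattern* $(F_1,\dots,F_n)$ lists what each buyer may care about. The elements of $F_i$ are assignments of size one or two, called *features*. The set $F_i$ contains $\{(i,j)\}$ for every $j$, together with an arbitrary collection of pairs $\{(i,j),(p,q)\}$. In DMP the pattern is *complete*: $F_i$ contains all such pairs.

Buyer $i$'s payoff from $z\in Z$ is
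$$g_i(z;a_i)=\sum_{e\in F_i}a_{ie}\,\mathbf 1[e\subseteq z].$$
The coefficient of $\{(i,j)\}$ is a valuation $u_{ij}\in[0,1]$. The coefficient of $\{(i,j),(p,q)\}$ is $-c_{ij}^{pq}$, where $c_{ij}^{pq}\in[0,\gamma]$ is an externality cost and $0<\gamma\le1$. Let $A_i$ be this box of coefficient vectors and let $\mathbf 1_e$ be the unit vector of feature $e$. An unmatched buyer has payoff zero, and deleting a match never hurts another buyer. Note that $|F_i|\le n^3$.

The state lies in a finite set $\Theta$. Buyer $i$ has a *payoff function* $t_i:\Theta\to A_i$ and a signal $b_i$ in a finite set $B_i$. A payoff function is *interior* if all its values lie in the interior of $A_i$. A profile is interior if all its components are. For a function $f$ on $\Theta$ and $\pi\in\Delta(\Theta)$, we write $f(\pi)=\sum_\theta f(\theta)\pi(\theta)$.

**Definition 1.** A *conflict* is a feature that belongs to two buyers. Let $\mathcal C$ be the set of conflicts and let $Z^\circ$ be the set of assignments that contain none. A two-element feature that is not a conflict is a *one-way externality*.

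Surplus, first-best surplus and conflict-free surplus are
$$W(z,a)=\sum_i g_i(z;a_i),\qquad W^*(a)=\max_{z\in Z}W(z,a),\qquad W^\circ(a)=\max_{z\in Z^\circ}W(z,a).$$

### 3.2 Stochastic Structure

Let $P$ be a full-support distribution on $\Theta\times B$, where $B=\prod_iB_i$. Let $\rho(b)$ be the posterior on $\Theta$ given $b$. The symbol $\mathbb E$ denotes expectation over $b$. The influence of buyer $i$ on the posterior is
$$\varepsilon_i(b_{-i})=\max_{v,v'\in B_i}\|\rho(v,b_{-i})-\rho(v',b_{-i})\|.$$
We call $P$ *informative* if $\varepsilon_i(b_{-i})>0$ for all $i$ and $b_{-i}$. These numbers may be arbitrarily small.

### 3.3 Informational Assumptions

Only buyer $i$ knows $(t_i,b_i)$. The designer knows the pattern, $\gamma$ and $P$. As in DMP, there is no prior over payoff functions. The constraints below involve $P$ only through $\rho$, so they do not depend on what a buyer believes about the signals of others.

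### 3.4 The implementation problem

A *mechanism* maps reports $(t,b)$ to a lottery $\varphi(t,b)\in\Delta(Z)$ and transfers $x_i(t,b)$ paid to the buyers. For a lottery or signed measure $\mu$ on $Z$, let
$$y_e(\mu)=\mu\{z:e\subseteq z\},\qquad y_i(\mu)=(y_e(\mu))_{e\in F_i}.$$
We abbreviate $y_e(\varphi(t,b))$ to $y_e(t,b)$, and likewise for $y_i$.

**Definition 2.** A mechanism is *ex post incentive compatible* (EPIC) if
$$t_i(\rho(b))\cdot y_i(t,b)+x_i(t,b)\ \ge\ t_i(\rho(b))\cdot y_i(t',b')+x_i(t',b')$$
whenever $(t,b)$ and $(t',b')$ differ only in the report of buyer $i$. It is *individually rational* if the left side is always nonnegative. It is *subsidy-free* if $x_i(t,b)\le0$ for all $i,t,b$.

The surplus of a mechanism is $V(t,b)=\sum_i t_i(\rho(b))\cdot y_i(t,b)$. By the revelation principle, our upper bounds on $V$ also cover ex post equilibria of games with several stages.

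## 4 The Limits of Ex Post Implementation

### 4.1 The Main Results

**Theorem 1.** *Let $P$ be informative and let the mechanism be EPIC.*

*(a) Let $e=\{(i,j),(p,q)\}$ be a conflict, and fix the reports of all buyers other than $i$ and $p$. Then $y_e(t,b)$ is the same for all signals $b_i,b_p$ and all interior $t_i,t_p$.*

*(b) Suppose also that the mechanism is individually rational and that no transfer exceeds $\xi\ge0$. Then for every interior $t$ and every $b$,*
$$\sum_{e\in F_i\cap\mathcal C}y_e(t,b)\le\frac{\xi}{\gamma}\quad\text{for all }i,\qquad V(t,b)\le W^\circ(t(\rho(b)))+\frac{n\xi}{\gamma}.$$
*In particular, if the mechanism is subsidy-free, it forms no conflict at any interior profile.*

The idea is as follows. Suppose that buyer $i$ changes his report so that his expected cost of $e$ falls slightly and his other expected coefficients stay fixed. Then the probability of $e$ cannot fall. If he changes his signal in doing so, he also moves buyer $p$'s expected coefficients, in a direction determined by $t_p$. At a conflict, $p$ can do the same to $i$. A sequence of such moves leads from any pair of coefficient vectors to any nearby pair and back, so the probability is constant.

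Part (b) leaves open the use of large subsidies. We next show that they do not improve the worst case in networks. Take a directed graph on $N$ without loops.

- In a *buyer network*, $\{(i,j),(p,q)\}\in F_i$ exactly when $(i,p)$ is an arc. This describes operators in neighboring regions.
- In an *object network*, $\{(i,j),(p,q)\}\in F_i$ exactly when $(j,q)$ is an arc. This describes neighboring bands.

In either case, the *mutual graph* $G$ joins two vertices when both arcs between them are present. Its fractional chromatic number $\chi$ is the least number such that some random independent set contains each vertex with probability $1/\chi$. By linear programming duality, there are weights $w\ge0$ on the vertices that sum to $\chi$ and give every independent set weight at most one (Scheinerman and Ullman, 1997).

**Theorem 2.** *Let the pattern be a buyer network or an object network.*

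*(a) For every $a$, $W^\circ(a)\ge W^*(a)/\chi$.*

*(b) Let $P$ be informative. For every EPIC mechanism and every $\eta>0$, there is an interior, state-independent profile $t\equiv a$ with*
$$W^*(a)\ge\gamma\chi-\eta,\qquad \mathbb E\,V(t,b)\le\gamma+\eta.$$
*No restriction is placed on transfers or participation.*

### 4.2 Remarks

For the complete pattern, $\chi=n$ and a conflict-free assignment has at most one match. No EPIC mechanism then guarantees a larger share of surplus than letting one random buyer choose one object would under full information.

These results may seem at odds with the dominance property asserted in Theorem 1 of DMP. Their Definition 2(ii) asks that honesty be a first-stage best response to all strategies of the other buyers. Read literally, this cannot hold in their game when $P$ is informative.

To see this, let buyer $i$ value only object 1, at 1 in all states, and let all costs be zero. Let the others always report the signals $r_{-i}$, and choose $v,v'$ with $\rho(v,r_{-i})\ne\rho(v',r_{-i})$. Suppose the others bid zero in the second stage, except that one of them bids 1 for object 1 when $\rho(v,r_{-i})$ is posted. Honesty at $v$ then requires first-stage rewards with $\xi_i(v,r_{-i})\ge1+\xi_i(v',r_{-i})$. Exchanging $v$ and $v'$ gives a contradiction. This example does not affect the Bayesian optimality of honesty against honest opponents.

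## 5 The problem for large n

**Definition 3.** A sequence $(P^n)$ is *conditionally independent* if all $B_i$ equal a fixed finite set $X$ and
$$P^n(\theta,b)=\lambda(\theta)\prod_{i=1}^nQ_\theta(b_i).$$
Here $|\Theta|\ge2$, the distributions $\lambda$ and $Q_\theta$ are fixed and have full support, and the $Q_\theta$ are distinct.

Each $P^n$ is informative, because the likelihood ratio of two distinct distributions is not constant. Thus Theorems 1 and 2 apply for every $n$. The next theorem shows that their bounds are asymptotically attained.

**Theorem 3.** *Let $(P^n)$ be conditionally independent and let $K>0$. There are constants $C$ and $\hat n$, depending only on $K$, $\lambda$ and $(Q_\theta)$, with the following property. For every $n>\hat n$, every pattern and every $\gamma$, there is an EPIC, individually rational, subsidy-free mechanism such that, for every $t$,*
$$\mathbb E\,V(t,b)\ \ge\ \Bigl(1-\frac{C\log n}{n}\Bigr)\,\mathbb E\,W^\circ(t(\rho(b)))-n^{-K}.$$

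By Theorem 1(b), this single mechanism is asymptotically optimal in its class at all interior payoff profiles simultaneously. For networks and fixed $\gamma$, consider the best ratio $\mathbb EV/\mathbb EW^*$ that an EPIC mechanism can guarantee over profiles with $\mathbb EW^*\ge\gamma/2$. By Theorems 2 and 3, this ratio is
$$\frac{1-O(\log n/n)}{\chi}.$$

The construction has three steps.

*Step 1.* Run VCG on $Z^\circ$ with small random reserve prices, so that the lottery varies continuously with payoffs. A sample of $O(\log n)$ buyers is excluded, and the market is closed if their signals look atypical.

*Step 2.* Promise each buyer the feature probabilities he would receive if his rivals' payoffs were evaluated without his signal. This makes incentives exact. The promises are slightly inconsistent with one another.

*Step 3.* Honor all the promises at once by adjusting a small lottery over assignments with at most two matches. This is possible because each feature outside $\mathcal C$ has only one owner.

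Without one-way externalities, the loss can be made exponentially small. Let $D$ denote relative entropy and define
$$\mathcal E=\min_{\theta\ne\theta'}\ \min_{R\in\Delta(X)}\ \max\Bigl\{D(R\|Q_\theta),\ \tfrac12D(R\|Q_{\theta'})\Bigr\}>0.$$
Omitting the factor $\frac12$ gives the least pairwise Chernoff information. Hence $\mathcal E$ lies between that number and half of it.

**Theorem 4.** *Let $(P^n)$ be conditionally independent.*

*(a) For patterns without one-way externalities, there are EPIC, individually rational, subsidy-free mechanisms with*
$$\sup_t\mathbb E\bigl[W^\circ(t(\rho(b)))-V(t,b)\bigr]\le e^{-n\mathcal E+O(\log n)}.$$

*(b) For the pattern without externalities, where $W^\circ=W^*$, every sequence of EPIC mechanisms satisfies*
$$\sup_t\mathbb E\bigl[W^*(t(\rho(b)))-V(t,b)\bigr]\ge e^{-n\mathcal E-o(n)}.$$

## 6 Proof of Theorem 1

### 6.1 A Preparatory Lemma

**Lemma A.** *Let the mechanism be EPIC and let $(t,b)$ and $(t',b')$ differ only in buyer $i$'s report. If $t_i'(\rho(b'))=t_i(\rho(b))+\zeta\mathbf 1_e$ for some $e\in F_i$ and $\zeta>0$, then $y_e(t',b')\ge y_e(t,b)$.*

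**Proof.** Adding the incentive constraints between the two reports gives
$$\bigl[t_i'(\rho(b'))-t_i(\rho(b))\bigr]\cdot\bigl[y_i(t',b')-y_i(t,b)\bigr]\ge0.\qquad\blacksquare$$

### 6.2 Proof of Theorem 1

*Part 1: State-independent reports.* Fix $b$ and the payoff functions of the buyers other than $i$ and $p$. Let $Y_b(a_i,a_p)$ be the probability of $e$ when $i$ and $p$ report the constant interior payoff functions $a_i$ and $a_p$.

Choose $b_i'$ such that $\pi'=\rho(b_i',b_{-i})$ differs from $\pi=\rho(b)$. Distinct probability vectors are linearly independent, so there is $f:\Theta\to\mathbb R$ with $f(\pi)=0$ and $f(\pi')=1$.

Let $(a_i,a_p)$ and $(a_i',a_p')$ lie in a small neighborhood of a given interior point, and let $\zeta>0$ be small. Put $h=a_p'-a_p-2\zeta\mathbf 1_e$. Starting from the constant reports $(a_i,a_p)$, make four moves.

1. Buyer $p$ reports the function $\theta\mapsto a_p+\zeta\mathbf 1_e+f(\theta)h$.
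2. Buyer $i$ reports the constant $a_i+\zeta\mathbf 1_e$ and the signal $b_i'$. Buyer $p$'s expected coefficient vector becomes $a_p'-\zeta\mathbf 1_e$.
3. Buyer $p$ reports the constant $a_p'$.
4. Buyer $i$ reports the constant $a_i+2\zeta\mathbf 1_e$ and the signal $b_i$.

All these reports are admissible when the neighborhood and $\zeta$ are small enough. Each move adds exactly $\zeta\mathbf 1_e$ to the mover's expected coefficient vector, and $e\in F_i\cap F_p$. Lemma A gives
$$Y_b(a_i,a_p)\le Y_b(a_i+2\zeta\mathbf 1_e,\,a_p').$$
The same argument applies with the two buyers exchanged. On a smaller neighborhood we therefore have
$$Y_b(a_i,a_p)\le Y_b(a_i+2\zeta\mathbf 1_e,\ a_p'-2\zeta\mathbf 1_e)\le Y_b(a_i',a_p').$$
The two points were arbitrary, so $Y_b$ is locally constant. Its domain is connected, so it is constant.

*Part 2: All interior reports.* Let $t_i,t_p$ be interior, with expectations $a_i,a_p$ under $\rho(b)$. Two applications of Lemma A on each side give, for small $\zeta>0$,
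$$Y_b(a_i-\zeta\mathbf 1_e,a_p-\zeta\mathbf 1_e)\le y_e(t,b)\le Y_b(a_i+\zeta\mathbf 1_e,a_p+\zeta\mathbf 1_e).$$
Thus $y_e(t,b)$ equals the constant $Y_b$. If $b''$ differs from $b$ only in coordinate $i$, Lemma A gives $Y_b(a_i,a_p)\le Y_{b''}(a_i+\zeta\mathbf 1_e,a_p)$. By symmetry, $Y_b=Y_{b''}$. The same holds for coordinate $p$. This proves (a).

*Part 3: Participation.* Let $t$ be interior and let $0<\eta<\gamma$. Replace $t_i$ by the constant function whose valuations all equal $\eta$ and whose costs all equal $\gamma-\eta$. By (a), this does not change the probability of any conflict in $F_i$. Individual rationality at the new report implies
$$0\le\eta-(\gamma-\eta)\sum_{e\in F_i\cap\mathcal C}y_e(t,b)+\xi.$$
Letting $\eta\to0$ gives the first inequality in (b).

Given $z$, delete every match that belongs to a conflict contained in $z$. The result is conflict-free. Each deleted buyer had payoff at most one, and no remaining buyer is hurt. Hence
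$$W(z,a)\le W^\circ(a)+\sum_i\sum_{e\in F_i\cap\mathcal C}\mathbf 1[e\subseteq z].$$
Taking expectations under $\varphi(t,b)$, with $a=t(\rho(b))$, gives the second inequality. $\blacksquare$

## 7 Proof of Theorem 2

The *vertex* of a match $(i,j)$ is $i$ in a buyer network and $j$ in an object network. Two disjoint matches form a conflict exactly when their vertices are adjacent in $G$.

*Part 1.* Draw an independent set that contains each vertex with probability $1/\chi$. From a first-best assignment, keep the matches whose vertices are drawn. The result is conflict-free and no retained buyer is hurt, so its expected surplus is at least $W^*(a)/\chi$. This proves (a).

*Part 2.* Let $w$ be the dual weights from Section 4.1. Each is at most one. For a permutation $\sigma$ of $N$, define $a^\sigma$ as follows.

- Buyer $i$ values object $\sigma(i)$ at $\gamma$ times the weight of the vertex of $(i,\sigma(i))$. He values all other objects at zero.
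- Each of his costs $c_{ij}^{pq}$ is zero if $j=\sigma(i)$, and is $\gamma$ otherwise.

Then $W^*(a^\sigma)=\gamma\chi$, and $a_i^\sigma$ depends on $\sigma$ only through $\sigma(i)$.

Write $e_{ip}(\sigma)=\{(i,\sigma(i)),(p,\sigma(p))\}$. Let $\sigma^{ip}$ be $\sigma$ with the objects of $i$ and $p$ exchanged. In either kind of network, $e_{ip}(\sigma)$ is a conflict if and only if $e_{ip}(\sigma^{ip})$ is. We claim that for every $z$,
$$W(z,a^\sigma)\le\gamma+\gamma\sum_{i<p:\ e_{ip}(\sigma)\in\mathcal C}\Bigl(\mathbf 1[e_{ip}(\sigma)\subseteq z]-\mathbf 1[e_{ip}(\sigma^{ip})\subseteq z]\Bigr).\tag{1}$$
Only matches $(i,\sigma(i))$ have positive value. Among those in $z$, deleting at most one for each conflict leaves an independent set of vertices, of weight at most one. This bounds the total valuation by the positive terms in (1). Each exchanged conflict $e_{ip}(\sigma^{ip})\subseteq z$ contributes a separate cost of at least $\gamma$, which gives the negative terms.

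*Part 3.* Let $\bar a$ be the center of $\prod_iA_i$, and put $\tilde a^\sigma=(1-\alpha)a^\sigma+\alpha\bar a$ with $0<\alpha<1$. Fix $b$ and let $\mu^\sigma=\varphi(\tilde a^\sigma,b)$.

The profiles $\tilde a^\sigma$ and $\tilde a^{\sigma^{ip}}$ are interior and differ only for $i$ and $p$. By Theorem 1(a), the conflict $e_{ip}(\sigma^{ip})$ has the same probability under $\mu^\sigma$ as under $\mu^{\sigma^{ip}}$.

Take the expectation of (1) under $\mu^\sigma$ and average over $\sigma$. For each pair $i<p$, the substitution $\sigma\mapsto\sigma^{ip}$ shows that the two terms cancel. The average surplus is therefore at most $\gamma$. This holds for each $b$, and hence also in expectation over $b$.

As $\alpha\to0$, the difference $W(z,\tilde a^\sigma)-W(z,a^\sigma)$ tends to zero uniformly in $z$ and $\sigma$. For small $\alpha$, some $\tilde a^\sigma$ thus satisfies (b). $\blacksquare$

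## 8 Proof of Theorem 3

### 8.1 Preparatory Lemmas

We use the inequality of Hoeffding (1963). Consider $k$ independent variables in an interval of length $l$, or $k$ draws without replacement from a population in such an interval. Their average differs from its mean by more than $\eta$ with probability at most $2e^{-2k\eta^2/l^2}$.

Let $R_b$ be the empirical distribution of $b$. Let $d_1(R)\le d_2(R)$ be the two smallest of the numbers $D(R\|Q_\theta)$, $\theta\in\Theta$.

**Lemma B.** *There is a constant $C_0$ such that, for all $n$, $i$ and $b$,*
$$\varepsilon_i(b_{-i})\le C_0\,e^{-n[d_2(R_b)-d_1(R_b)]}.$$

**Proof.** The posterior probability of $\theta$ is proportional to $\lambda(\theta)e^{-nD(R_b\|Q_\theta)}$. Let $\hat\theta$ attain $d_1(R_b)$. The posterior odds of any other state against $\hat\theta$ are at most a constant times $e^{-n[d_2(R_b)-d_1(R_b)]}$. Changing one signal multiplies these odds by a bounded factor. Every $\rho(v,b_{-i})$ is therefore within a constant multiple of this quantity of the point mass at $\hat\theta$. $\blacksquare$

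**Lemma C.** *Fix $L>0$. For all large $n$ there are $k=O(\log n)$ and a pass/fail test of $k$ signals with the following property. Let $\psi(b)$ be the probability that $b_S$ passes, where $S$ is a uniformly random set of $k$ buyers. Then*
$$\psi(b)\,\varepsilon_i(b_{-i})\le n^{-L}\quad\text{for all }i,b,\qquad\mathbb E[1-\psi(b)]\le n^{-L}.$$

**Proof.** The function $d_2-d_1$ is continuous and is positive at each $Q_\theta$. Choose $\eta>0$ so that it is bounded away from zero within sup-distance $2\eta$ of each $Q_\theta$. A sample passes if its empirical distribution is within sup-distance $\eta$ of some $Q_\theta$.

If $R_b$ is within $2\eta$ of some $Q_\theta$, then $\varepsilon_i(b_{-i})$ is exponentially small by Lemma B. Otherwise a passing sample differs from $R_b$ by more than $\eta$, so $\psi(b)\le2|X|e^{-2k\eta^2}$, while $\varepsilon_i\le2$.

Given $\theta$, the sampled signals are i.i.d. with law $Q_\theta$. Hence $\mathbb E[1-\psi(b)]\le2|X|e^{-2k\eta^2}$ as well. It suffices to take $k=\lceil(L+1)\log n/(2\eta^2)\rceil$. $\blacksquare$

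### 8.2 Proof of Theorem 3

Apply Lemma C with $L=3K+21$ and set
$$\tau=n^{-K-3},\qquad\delta=\frac{n^{4-L}}{\tau}=n^{-2K-14},\qquad H=\frac{n^3\delta}{\tau}=n^{-K-8},\qquad s=4n^6H=4n^{-K-2}.$$
Let $F^\circ=(\bigcup_iF_i)\setminus\mathcal C$, so that $|F^\circ|\le n^4$. Each $e\in F^\circ$ has a unique owner $i$, and we write $a_e=a_{ie}$.

*Part 1: An auxiliary mechanism.* Its inputs are a coefficient profile $a$ and a signal profile $b$. Draw the sample $S$ and, independently, i.i.d. reserves $\omega_e$, $e\in F^\circ$, uniform on $[\tau,2\tau]$. Let $\omega(z)$ be the sum of the reserves of the features contained in $z$. Let $Z^\circ_S$ be the set of conflict-free assignments that leave the buyers in $S$ unmatched.

If $b_S$ fails the test, nothing is assigned or paid. Otherwise choose $\hat z\in Z_S^\circ$ to maximize
$$W(z,a)-\omega(z)=\sum_{e\in F^\circ,\ e\subseteq z}(a_e-\omega_e),$$
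breaking ties by a fixed order. Give buyer $i$ the transfer
$$\sum_{p\ne i}g_p(\hat z;a_p)-\omega(\hat z)-\max_{z\in Z^\circ_{S\cup\{i\}}}\bigl[W(z,a)-\omega(z)\bigr].$$
Let $\nu(a,b)$ be the resulting lottery and $\hat x_i(a,b)$ the expected transfer. They have five properties.

(i) *For fixed $b$ and $a_{-i}$, a buyer with coefficients $a_i$ does best by submitting $a_i$, and his utility is then nonnegative. Moreover, $\hat x_i\le0$.* The first two claims are the VCG argument, applied to each $(S,\omega)$. For the third, deleting $i$'s match from $\hat z$ hurts no other buyer and does not raise $\omega$.

(ii) *Neither $y_i(\nu(a,b))$ nor $\hat x_i(a,b)$ depends on $b_i$.* The signal $b_i$ is read only when $i\in S$. In that case $i$ is unmatched and his transfer is zero.

(iii) *If $u_{ij}<\tau$ for all $j$, then $y_i(\nu(a,b))=0$.* Deleting a match of $i$ removes only strictly negative terms from the objective.

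(iv) *For all $a,a'$ and every feature $e$,*
$$|y_e(\nu(a,b))-y_e(\nu(a',b))|\le\psi(b)\,\|a-a'\|/\tau.$$
Given a passing sample, $\hat z$ is a function of $(a_e-\omega_e)_{e\in F^\circ}$. This vector is uniform on a cube of side $\tau$. Translating the cube by a vector $d$ changes the probability of any event by at most $\|d\|/\tau$.

(v) *The surplus of $\nu(a,b)$ at $a$ is at least*
$$(1-k/n)\,W^\circ(a)-n[1-\psi(b)]-2n^2\tau.$$
Removing the buyers in $S$ from an optimal conflict-free assignment shows that $\max_{Z_S^\circ}W$ has mean at least $(1-k/n)W^\circ(a)$. A failed test forfeits at most $n$. The reserves forfeit at most $\max_z\omega(z)\le2n^2\tau$.

*Part 2: The mechanism.* Fix $v_0\in X$. Given reports $(t,b)$, let
$$a=t(\rho(b)),\qquad a^i=\bigl(a_i,\ t_{-i}(\rho(v_0,b_{-i}))\bigr).$$
Thus $a^i$ evaluates $i$'s rivals as if his signal were $v_0$. Write $\nu^0=\nu(a,b)$ and $\nu^i=\nu(a^i,b)$. Since $\|a-a^i\|\le n^4\varepsilon_i(b_{-i})$, property (iv) and Lemma C give
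$$|y_e(\nu^i)-y_e(\nu^0)|\le\delta\quad\text{for all }e,\ i\text{ and all reports}.\tag{2}$$

Define $h_i\in\mathbb R^{F_i}$ to equal $H$ on single matches, $\delta$ on one-way externalities and zero on conflicts. Let $\iota_i=1$ if $a_i\cdot h_i\ge0$, and $\iota_i=0$ otherwise. We think of $h_i$ as a free addition to $i$'s feature probabilities, which he may decline. For $e\in F^\circ$ with owner $i$, put
$$r_e=(1-s)\bigl[y_e(\nu^i)-y_e(\nu^0)\bigr]+\iota_ih_{ie}.$$

Let $[z]$ denote the point mass at $z$, and define the signed measure
$$m_e=\sum_{z\subseteq e}(-1)^{|e\setminus z|}[z].$$
It has total mass zero. By inclusion-exclusion, $y_{e'}(m_e)=\mathbf 1[e'=e]$ for every feature $e'$.

Let $\bar\mu$ put mass $1/2$ on the empty assignment and $1/(2n^2)$ on each single match. The mechanism is
$$\varphi(t,b)=(1-s)\nu^0+s\bar\mu+\sum_{e\in F^\circ}r_em_e,\qquad x_i(t,b)=(1-s)\,\hat x_i(a^i,b).$$

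*Part 3: Feasibility.* The total mass of $\varphi(t,b)$ is one. The last sum affects only assignments with at most two matches, so we check nonnegativity there.

On a two-match assignment $e$, the sum contributes $r_e$ if $e\in F^\circ$, and zero otherwise. Suppose $e\in F^\circ$ has owner $i$. If $\iota_i=1$, then $r_e\ge0$ by (2). If $\iota_i=0$, then
$$H\sum_ju_{ij}<n^3\delta=H\tau.$$
Buyer $i$ has the same coefficients in $a$ and $a^i$, so (iii) gives $y_e(\nu^i)=y_e(\nu^0)=0$. Hence $r_e=0$.

On an assignment with at most one match, the sum contributes at least $-\sum_e|r_e|\ge-2n^4H$. The term $s\bar\mu$ contributes at least $s/(2n^2)=2n^4H$. Thus $\varphi(t,b)$ is a lottery.

*Part 4: Incentives.* By construction,
$$y_i(t,b)=(1-s)\,y_i(\nu(a^i,b))+s\,y_i(\bar\mu)+\iota_ih_i.\tag{3}$$
This includes the conflict coordinates, where every term is zero.

Fix the reports of the others. By (ii) and the definition of $a^i$, buyer $i$'s report affects (3) and his transfer only through the coefficient vector that it induces for himself. An honest report induces his true expected coefficient vector.

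By (i), honesty maximizes the value of the first term of (3) plus his transfer. The second term is constant. Honesty also maximizes the value of the third term, by the definition of $\iota_i$. The mechanism is therefore EPIC.

Each of these three contributions to his honest utility is nonnegative, since $\bar\mu$ creates no externalities. His transfer is nonpositive by (i). The mechanism is thus individually rational and subsidy-free.

*Part 5: Surplus.* We use (3), then $\sum_ia_i\cdot y_i(\nu^i)\le n$, and then (2):
$$V(t,b)\ge(1-s)\sum_ia_i\cdot y_i(\nu^i)\ge\sum_ia_i\cdot y_i(\nu^0)-n^4\delta-sn.$$
By (v) and Lemma C,
$$\mathbb E\,V(t,b)\ge(1-k/n)\,\mathbb E\,W^\circ(t(\rho(b)))-\bigl(n^{1-L}+2n^2\tau+n^4\delta+sn\bigr).$$
The last parenthesis is at most $8n^{-K-1}$, which is at most $n^{-K}$ for $n\ge8$. $\blacksquare$

## 9 Proof of Theorem 4

We use two standard facts (Cover and Thomas, 2006, Section 11.1). There are at most $(n+1)^{|X|}$ empirical distributions of $n$ signals. Under $Q^n$, each such distribution $R$ has probability between $(n+1)^{-|X|}e^{-nD(R\|Q)}$ and $e^{-nD(R\|Q)}$.

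### 9.1 Proof of part (a)

Without one-way externalities, surplus on $Z^\circ$ depends only on the valuations $u$. For $\tau>0$, define
$$\Phi(u)=\tau\log\sum_{z\in Z^\circ}e^{W(z,u)/\tau},\qquad\mu_u(z)=e^{[W(z,u)-\Phi(u)]/\tau}\quad(z\in Z^\circ).$$
The function $\Phi$ is convex and increasing. Its derivative in $u_{ij}$ is the probability $y_{ij}(\mu_u)>0$ of the match $(i,j)$. Set
$$\hat x_i(u)=\Phi(u)-\Phi(0,u_{-i})-u_i\cdot\nabla_i\Phi(u).$$
By convexity, $\hat x_i\le0$. A buyer with valuations $u_i$ who submits $u_i'$ obtains
$$\Phi(u_i',u_{-i})+(u_i-u_i')\cdot\nabla_i\Phi(u_i',u_{-i})-\Phi(0,u_{-i}).$$
This is maximized at $u_i'=u_i$, where it is nonnegative. The surplus of $\mu_u$ equals $\Phi(u)$ minus $\tau$ times the entropy of $\mu_u$. Since $|Z|\le(n+1)^n$, this surplus is at least $W^\circ(u)-\tau n\log(n+1)$.

Given reports $(t,b)$, let $u$ and $u^i$ be the valuation parts of the profiles $a$ and $a^i$ from Section 8.2. Put $\kappa_i=e^{-2n\varepsilon_i(b_{-i})/\tau}$. For every $z\in Z^\circ$, we have $|W(z,u)-W(z,u^i)|\le n\varepsilon_i(b_{-i})$. Consequently,
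$$\kappa_i\mu_u(z)\le\mu_{u^i}(z)\le\kappa_i^{-1}\mu_u(z).$$

The mechanism draws $z$ from $\mu_u$ and retains each match $(i,j)\in z$ with probability
$$\kappa_i\,\frac{y_{ij}(\mu_{u^i})}{y_{ij}(\mu_u)}\in[\kappa_i^2,1].$$
Buyer $i$'s transfer is $\kappa_i\hat x_i(u^i)$.

Buyer $i$ then receives object $j$ with probability $\kappa_iy_{ij}(\mu_{u^i})$ and bears no externality. His report affects neither $\kappa_i$ nor $u^i_{-i}$. The mechanism is therefore EPIC, individually rational and subsidy-free. Deleting matches costs at most $\sum_i(1-\kappa_i^2)$, so
$$W^\circ(u)-V(t,b)\le\tau n\log(n+1)+\sum_i\min\{1,\ 4n\varepsilon_i(b_{-i})/\tau\}.\tag{4}$$

Take $\tau=e^{-n\mathcal E}$. The event $R_b=R$ has probability at most $e^{-nd_1(R)}$. By Lemma B, its contribution to the expectation of the sum in (4) is at most a polynomial in $n$ times
$$\min\bigl\{e^{-nd_1(R)},\ e^{-n[d_2(R)-\mathcal E]}\bigr\}.$$
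By the definition of $\mathcal E$, either $d_1(R)\ge\mathcal E$ or $d_2(R)\ge2\mathcal E$. The minimum is thus at most $e^{-n\mathcal E}$. Summing over $R$ proves (a).

### 9.2 Proof of part (b)

*Part 1: An influential signal.* Let $(\theta,\theta',R)$ attain $\mathcal E$. The two terms in the maximum are equal at any minimizer. Otherwise, moving $R$ slightly toward the distribution in the larger term would lower the maximum, by convexity and continuity. Hence
$$D(R\|Q_\theta)=\mathcal E,\qquad D(R\|Q_{\theta'})=2\mathcal E.$$
Every third state $\theta''$ has $D(R\|Q_{\theta''})\ge2\mathcal E$, since otherwise $(\theta,\theta'',R)$ would be a minimizer with unequal terms.

For large $n$, choose empirical distributions $R_n\to R$ with the same support as $R$. Fix $v$ in this support, and choose $v'$ at which the ratio $Q_{\theta'}/Q_\theta$ takes a different value. Let $\pi$ be the posterior at $R_n$, and let $\pi'$ be the posterior after one signal $v$ is replaced by $v'$.

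Both $\pi(\theta)$ and $\pi'(\theta)$ tend to one. Moreover, $\pi(\theta')=e^{-n\mathcal E+o(n)}$, and $\pi'(\theta')/\pi(\theta')$ tends to a constant other than one. Therefore
$$\delta:=\frac{\|\pi-\pi'\|}{100}\quad\text{satisfies}\quad e^{-n\mathcal E-o(n)}\le\delta\le\frac1{50}.$$
Let $f:\Theta\to[-1,1]$ be the sign of $\pi-\pi'$, and put $f_0=\frac3{100}[f-f(\pi)]$. Then
$$|f_0|\le\tfrac6{100},\qquad f_0(\pi)=0,\qquad f_0(\pi')=-3\delta.$$

*Part 2: A family of markets.* Let buyer $i$ value object $i$ at $1/2$, object $i+1$ (modulo $n$) at $1/2+\alpha_i(\cdot)$, and all other objects at zero. Here $\alpha_i$ is a function of the state. Only two assignments give every buyer one of his two objects:
$$z^0=\{(i,i):i\in N\},\qquad z^1=\{(i,i+1):i\in N\}.$$

Fix an EPIC mechanism. At given reports, let $\ell=W^*-V\ge0$ be its loss and let $r$ be the probability of $z^1$. Suppose that $\sum_i|\alpha_i(\rho(b))|\le1/10$. Then every assignment other than $z^0$ and $z^1$ loses at least $2/5$, so these assignments have total probability at most $3\ell$. It follows that
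$$r\le y_{\{(i,i+1)\}}\le r+3\ell\quad\text{for every }i.\tag{5}$$

*Part 3: A chain of reports.* Let $b$ be any signal profile. Let $b^*$ have empirical distribution $R_n$, with $b_1^*=v$. Start at the signals $b$, with $\alpha_1\equiv\delta$ and all other $\alpha_i\equiv0$. Make the following $2n+3$ unilateral moves. In each of them, the mover also adds the constant $\zeta=\delta/(2n+3)$ to his $\alpha_i$.

1. Buyers $1,\dots,n$ in turn change their signals to $b_i^*$.
2. Buyer 2 adds $f_0$ to $\alpha_2$.
3. Buyer 1 changes his signal to $v'$.
4. Buyer 2 replaces the term $f_0$ by the constant $-3\delta$.
5. Buyers $1,\dots,n$ in turn change their signals back to $b_i$.

Denote the successive reports by $(t^m,b^m)$, for $0\le m\le T=2n+3$, with corresponding values $\ell^m$ and $r^m$. The payoff profiles $t^m$ do not depend on $b$ or $b^*$. All valuations lie in $[0,1]$, and $\sum_i|\alpha_i(\rho(b^m))|\le5\delta\le1/10$ throughout.

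Each move raises the mover's expected value for his second object by exactly $\zeta$, and leaves his other values unchanged. Lemma A and (5) give $r^m\ge r^{m-1}-3\ell^m$.

At the start $\sum_i\alpha_i=\delta$, so $\ell^0\ge\delta(1-r^0)$. At the end $\sum_i\alpha_i=-\delta$, so $\ell^T\ge\delta r^T$. It is therefore impossible that
$$\ell^0\le\frac\delta4,\qquad\ell^T\le\frac\delta4,\qquad\ell^m\le\frac1{100n}\ \text{ for all }m.\tag{6}$$
Indeed, (6) would give both $r^0-r^T\ge1/2$ and $r^0-r^T\le3T/(100n)<1/2$.

*Part 4: A random chain.* Suppose that for some $\eta>0$ and infinitely many $n$, the expected loss is at most $e^{-n(\mathcal E+2\eta)}$ at every $t$. Markov's inequality gives, for each $m$ and each $c>0$,
$$Q_\theta^n\{\ell(t^m,\cdot)>c\}\le\frac{e^{-n(\mathcal E+2\eta)}}{\lambda(\theta)\,c}.\tag{7}$$

Draw $b$ from $Q_\theta^n$ and, independently, $b^*$ from $R_n^n$. Define $b^m$ by the signal substitutions above, for every realization. The requirements on $b^*$ in Part 3 hold with probability at least $R_n(v)(n+1)^{-|X|}$.

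Each $b^m$ has a product distribution. Its factors are $Q_\theta$ or $R_n$, except for at most one point mass at $v'$. Its log-likelihood ratio against $Q_\theta^n$ is thus a sum of independent, uniformly bounded terms, with mean at most $n\mathcal E+o(n)$. By Hoeffding's inequality, there is $\eta'>0$ such that, for large $n$, every $m$ and every $U\subseteq X^n$,
$$\Pr(b^m\in U)\le e^{n(\mathcal E+\eta)}Q_\theta^n(U)+e^{-\eta'n}.$$

Combined with (7), this shows that each event $\ell^m>1/(100n)$ has exponentially small probability. The same holds for the events $\ell^0>\delta/4$ and $\ell^T>\delta/4$. For these we apply (7) directly, using $b^0=b^T=b$ and $\delta\ge e^{-n\mathcal E-o(n)}$.

There are only $O(n)$ such events. For large $n$, some realization therefore meets the requirements of Part 3 and satisfies (6). This contradiction proves (b). $\blacksquare$

## 10 Discussion

1. When every signal is redundant, a generalized VCG mechanism is efficient and EPIC (McLean and Postlewaite, 2015). Theorem 2 shows that the guaranteed share of surplus is discontinuous at this point if the network has a mutual link. For the complete pattern, it falls from one to at most $1/n$ as soon as $P$ is informative. The Bayesian first stage of DMP thus does work that no ex post mechanism can replace.

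2. The proof of Theorem 1(a) does not use the structure of assignments. It applies to any event for which two agents each have a private coefficient, provided that their coefficient vectors range over open boxes state by state. With unrestricted private valuations over public alternatives and informative $P$, every EPIC lottery is therefore constant on interior profiles.

3. The construction leading to (4) does not use conditional independence. For any $P$ and any pattern without one-way externalities, optimizing $\tau$ bounds the expected loss relative to $W^\circ$ by $4n^{3/2}\sqrt{\bar\varepsilon\log(n+1)}$, where $\bar\varepsilon=\frac1n\sum_i\mathbb E\,\varepsilon_i>0$.

4. Some questions remain. We do not know whether the fraction $\log n/n$ is necessary with one-way externalities. If some buyers may subsidize others, Theorem 2 settles the worst case for networks, but not the optimum at each payoff profile. Our mechanisms require the designer to know the posterior map, and we make no claim that they can be computed in polynomial time.
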